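# A Fixed-Parameter Method for Approximating the Bayesian Score of Belief Networks with Hidden Variables

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper gives a deterministic method for computing, to a prescribed relative accuracy, the probability $P(D\mid B_S)$ that a discrete belief-network structure $B_S$ assigns to a database $D$ when variables are hidden or values are missing. We call this probability the *score* of the structure.

Suppose that there are $m$ cases and $n$ variables with at most $r$ values each. Suppose also that one variable $h$ is hidden, and that the cases show $u$ distinct instantiations of its Markov blanket. For the uniform parameter prior, Cooper [7, Theorem 3] computes the score exactly in time
$$O\big(m n^2 r\,(m/u+r-1)^{u(r-1)}\big).$$
The degree of this polynomial grows with both $u$ and $r$.

Our main result moves the exponent from the number of cases to its logarithm. Let $h$ have $r_h$ values, let $d=u(r_h-1)$, and let $|B_S|\le n^2$ be the number of nodes and arcs. Theorem 2 computes the score with relative error at most $2^{-b}$ in time
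$$m\,|B_S|\,\big(d+b+\log (mnr)\big)^{O(d)}.$$
For bounded $d$ and polylogarithmic $b$, this is nearly linear in $m|B_S|$. The Markov blanket and the number of parameters may be arbitrarily large, and nothing is assumed about how the data arose. With $d$ defined as in Section 4.2, the theorem also covers Dirichlet priors, several hidden variables and missing values. To our knowledge, no earlier method guarantees a relative error, for networks of unrestricted size, in polynomial time of degree independent of $d$.

We also study exact computation. For one hidden variable and the uniform prior, Theorem 3 lowers Cooper's exponent to $u$, whatever the number of hidden values. Assuming the Exponential Time Hypothesis (ETH), Theorem 4 shows that this exponent is optimal up to a constant factor, even when all variables are binary. Under the same hypothesis, Theorem 2 cannot be made exact in its full generality, and the exponent of $b$ cannot be reduced to $o(d)$.

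## 2. Background on Belief Networks

A structure $B_S$ is a directed acyclic graph on variables $x_1,\dots,x_n$, where $x_i$ has $r_i\ge2$ values. The *family* of $x_i$ consists of $x_i$ and its parents. The *Markov blanket* of $x_i$ consists of the other variables that share a family with it. The parameter $\theta_{ijk}$ is the probability that $x_i$ takes its $k$th value when its parents take their $j$th instantiation. Given the parameters, cases are independent.

The vectors $(\theta_{ijk})_k$ have independent Dirichlet priors with positive rational parameters $\alpha_{ijk}$, and we put $\alpha_{ij}=\sum_k\alpha_{ijk}$. We assume that these numbers can be looked up as needed. Let $R$ bound their numerators and denominators, as well as every $r_i$. The *uniform prior* has $\alpha_{ijk}=1$, and for it we take $R=r$. The score is the prior expectation of the probability of the recorded values.

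Our time bounds count bit operations on a random-access machine with fast integer multiplication [3]. The logarithms in these bounds and in our choices of constants have base 2.

## 3. An Example

Let an observed variable $x_1$ be the parent of a hidden variable $h$, and let $h$ be the parent of $n-2$ observed findings. All variables are binary. With two findings this is the example of [7], and a case can show at most eight profiles.

Now let there be many findings, while the database still shows only eight profiles. This could happen if the findings are genetic markers and the cases come from eight strains. Then $u=d=8$, however large $n$ is.

The score is an integral over $2n-1$ parameters. It is also a sum over the numbers $y_1,\dots,y_8$ of cases of each profile in which $h$ is *present*. When the profiles are equally frequent, the sum has $(m/8+1)^8$ terms. Our method replaces it by integrals of dimension at most eight, whose number is polynomial in $b$ and $\log m$.

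## 4. Previous Results

### 4.1 Results for Complete Data

In a complete database, let $N_{ijk}$ count the cases in which $x_i$ has value $k$ and its parents have instantiation $j$. Put $N_{ij}=\sum_kN_{ijk}$. The score is [8, 12]
$$E\Big[\prod_{i,j,k}\theta_{ijk}^{N_{ijk}}\Big]=\prod_{i,j}\frac{\Gamma(\alpha_{ij})}{\Gamma(\alpha_{ij}+N_{ij})}\prod_k\frac{\Gamma(\alpha_{ijk}+N_{ijk})}{\Gamma(\alpha_{ijk})}.\tag{1}$$
This is Dirichlet's integral, so it remains valid for complex $N_{ijk}$ with nonnegative real parts.

### 4.2 Grouping the Incomplete Cases

We state Cooper's grouping formula [7, Theorem 2] for an arbitrary pattern of missing values. Let $H$ be the set of variables that lack a value in some case, and call a family *affected* if it meets $H$. Two incomplete cases belong to the same *group* if they agree on all affected families, with "missing" treated as an entry.

Suppose that there are $u\ge1$ groups. Group $g$ has $c_g$ cases, each of which can be completed in $s_g\ge2$ ways. Define
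$$s=\sum_g s_g,\qquad d=\sum_g(s_g-1).$$
Then $u+1\le s\le2d$. For a single hidden variable, $d=u(r_h-1)$.

A *setting* is a vector $y=(y_{gv})$ of $s$ nonnegative integers with $\sum_vy_{gv}=c_g$ for every $g$. It records how many cases of group $g$ receive completion $v$. Equation 1 has the same value $\Phi(y)$ for all completions of $D$ with setting $y$. Writing $P$ for $P(D\mid B_S)$, we have
$$P=\sum_y\Phi(y)\prod_g\frac{c_g!}{\prod_v y_{gv}!}.\tag{2}$$

We use two properties of $\Phi$.

- **Property A.** Each count $N_{ijk}$ or $N_{ij}$ is a nonnegative constant plus the sum of some coordinates of $y$. Each coordinate occurs in at most $2n$ counts.
- **Property B.** There are monomials $w_0,w_{gv}$ in the parameters such that $\Phi(y)=E[w_0\prod_{g,v}w_{gv}^{y_{gv}}]$ for all complex $y$ with nonnegative real parts.

Property A holds because the group and completion of a case determine its values on each affected family, while the counts of the other families are constant. Property B then follows from Equation 1.

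### 4.3 Later Results

The closest later work collects terms of Equation 2 that have equal sufficient statistics. Fearnhead [10] does so for discrete mixtures. Lin, Sturmfels and Xu [17] do so for two-component mixtures of independence models, where their recurrence takes $O(m^{\rho+1})$ operations. Here $\rho$ is the rank of the matrix of sufficient statistics. It can be much smaller than $u$, but it equals $u$ in suitable networks with many findings.

Kohonen and Corander [15] sum over clusterings by subset convolution, in time exponential in $m$. For a fixed model, the score satisfies recurrences in the counts [18], and Schwartz [20] applies such recurrences to exact evaluation. The size of these systems depends on the model, whereas our model may grow with the input. Asymptotic and variational approximations [1, 5, 19] do not guarantee a prescribed relative error on a given database.

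## 5. A Method for Summing over Settings More Efficiently

### 5.1 Application to the Example

For fixed parameters, the numbers $y_1,\dots,y_8$ of the example are independent and binomial given the data. By Property B, the summand of Equation 2 is therefore proportional to a mixture of products of binomial distributions. Adding findings changes the mixing weights, but it cannot create peaks narrower than those of the binomials. This lets us replace sums over large counts by integrals, with an error bound that does not involve $n$. Small counts are enumerated.

Next we divide the range of the counts into boxes on which each count changes by only a small fraction. By Property A, the logarithm of the summand on such a box is very close to a polynomial $G$ of low degree. The function $e^G$ can still vary enormously within the box, so we do not integrate it on a grid. We obtain its integral from a differential equation.

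### 5.2 The General Method

Fix an integer $b\ge1$, and put
$$L=d+b+\log(mnR),\qquad \lambda=b+2+\lceil\log s\rceil,\qquad J=s\lambda,$$
$$K=b+4+\big\lceil\log\big(s(6m^2)^s\big)\big\rceil,\qquad T=2^{10}s^3K^2,\qquad \beta=K(d+1).$$
All of these numbers are $L^{O(1)}$.

In each group, one coordinate is determined by the others, and we need that coordinate to be large. We find it by completing a few cases explicitly. Let $J_g=c_g$ if $c_g<16sJ$, and let $J_g=J$ otherwise. Put $c'_g=c_g-J_g$.

Let $a$ be a setting of the first $J_g$ cases of every group, and let $y$ now denote a setting of the remaining cases. Define
$$f(a)=\prod_g\frac{J_g!}{\prod_va_{gv}!},\qquad W_a(y)=\Phi(a+y)\prod_g\frac{c'_g!}{\prod_v\Gamma(y_{gv}+1)},\qquad P_a=\sum_yW_a(y).$$
Then $P=\sum_af(a)P_a$, and there are at most $(16sJ)^d$ vectors $a$.

Given $a$, the *pivot* of group $g$ is the first $v$ that maximizes $a_{gv}$. The $d$ coordinates that are not pivots are *free*. Call $y$ *regular* if its pivot coordinate in every group $g$ is at least $c'_g/(16s)$.

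**Lemma 1** The sum of $f(a)W_a(y)$ over all $a$ and all settings $y$ that are not regular is at most $2^{-b-2}P$.

**Proof** Draw a completion of $D$ with probability proportional to its score, and condition on its overall setting $Y=a+y$. Within each group, the completions then appear in uniformly random order.

If regularity fails in group $g$, then $c'_g>0$, so $J_g=J$ and $c_g\ge16sJ$. The pivot $v$ then satisfies
$$a_{gv}\ge\lambda\qquad\text{and}\qquad Y_{gv}<c_g/(16s)+J\le c_g/(8s).$$
For a fixed pair $(g,v)$ with $J_g=J$ and $Y_{gv}\le c_g/(8s)$, the probability that $a_{gv}\ge\lambda$ is at most
$$\binom J\lambda(8s)^{-\lambda}\le(e/8)^\lambda\le2^{-\lambda}.$$
There are at most $s$ such pairs, and $s2^{-\lambda}\le2^{-b-2}$. □

The next lemma bounds the summand away from the integer points. Its bound is independent of the size of the network.

**Lemma 2** Let $\xi\ge0$ be a real vector with $\sum_v\xi_{gv}=c'_g$ for all $g$. Let $\eta$ be a real vector that vanishes wherever $\xi$ does. Then
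$$|W_a(\xi+\mathrm i\eta)|\le(3\sqrt m)^u\exp\Big(\sum_{\xi_{gv}>0}\frac{\eta_{gv}^2}{2\xi_{gv}}\Big)P_a.$$

**Proof** Property B gives $|\Phi(a+\xi+\mathrm i\eta)|\le\Phi(a+\xi)$. For $x>0$ and real $t$, the product formula for the gamma function gives
$$\Big|\frac{\Gamma(x+1)}{\Gamma(x+1+\mathrm it)}\Big|^2=\prod_{j\ge1}\Big(1+\frac{t^2}{(x+j)^2}\Big)\le e^{t^2/x}.$$
It therefore suffices to treat $\eta=0$.

Consider a group with $c=c'_g\ge1$. We have $c!\le3\sqrt c\,(c/e)^c$ and $\Gamma(x+1)\ge\int_x^\infty t^xe^{-t}dt\ge(x/e)^x$. By the weighted inequality of arithmetic and geometric means,
$$c!\prod_v\frac{w_{gv}^{\xi_{gv}}}{\Gamma(\xi_{gv}+1)}\le3\sqrt c\prod_{v:\,\xi_{gv}>0}\Big(\frac{c\,w_{gv}}{\xi_{gv}}\Big)^{\xi_{gv}}\le3\sqrt m\Big(\sum_vw_{gv}\Big)^c.$$
The outer inequality also holds when $c=0$. Multiply over the groups, multiply by $w_0\prod w_{gv}^{a_{gv}}$, and take expectations. The left side becomes $W_a(\xi)$. By the multinomial theorem, the right side becomes $(3\sqrt m)^uP_a$. □

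To pass from sums to integrals we use a form of Gregory's classical quadrature formula. Define rational numbers $\gamma_0,\dots,\gamma_{K-1}$ by
$$\sum_{j<K}\gamma_jX^j=\sum_{l<K}\frac{(1-X)^l}{l+1}.$$
Note that $\sum_j|\gamma_j|\le2^K$. For $\mathbf j\in\{0,\dots,K-1\}^q$, write $\gamma_{\mathbf j}=\gamma_{j_1}\cdots\gamma_{j_q}$.

**Lemma 3** Let $q\le d$. Suppose that $F$ is analytic near the polydisc $|\zeta_1|,\dots,|\zeta_q|\le4K$, and that $|F|\le B$ on it. Then
$$\Big|F(0)-\sum_{\mathbf j}\gamma_{\mathbf j}\int_{\mathbf j+[0,1]^q}F\Big|\le4q2^{-K}B.$$

**Proof** In one variable, let $QF=\sum_j\gamma_j\int_j^{j+1}F$. On polynomials, differentiation equals $\sum_{l\ge0}(-\Delta)^l\Delta/(l+1)$, where $\Delta$ is the forward difference. Applying this identity to an antiderivative of $F$ shows that $QF=F(0)$ when $\deg F<K$. For $l\ge K$ we have $|Q\zeta^l|\le2^KK^l$.

In $q$ variables, Cauchy's estimate bounds each Taylor coefficient of total degree $l$ by $B(4K)^{-l}$. Applying $Q$ in each variable, term by term, gives an error of at most $B((1+\sigma)^q-1)$, where $\sigma=\sum_{l\ge K}2^K4^{-l}\le2^{1-K}$. Since $q\sigma\le1$, the error is at most $2q\sigma B$. □

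We now construct the boxes. Divide the nonnegative integers into consecutive intervals. The interval that begins at $z$ contains one integer if $z<T$, and $\lfloor z/(128s)\rfloor$ integers otherwise. At most $T+O(s\log 2m)$ intervals begin at or below $m$.

A *box* is a product of such intervals, one for each free coordinate. Pivot coordinates are always determined by the group sums $c'_g$. The *corner* $z$ of a box has every free coordinate at the left end of its interval. We *retain* the box if its corner is a regular setting.

A free coordinate is *wide* if $z_{gv}\ge T$. For $0<\tau\le1$, let $\Omega_\tau$ be the set of complex $y$ whose wide coordinates satisfy
$$|y_{gv}-z_{gv}|\le\tau z_{gv}/(32s),$$
and whose other free coordinates equal those of $z$.

**Lemma 4** Fix $a$. Statements (i) and (ii) hold for every retained box.

(i) Every coordinate that varies on $\Omega_1$ satisfies $z_{gv}\ge T/(16s)$ and $|y_{gv}-z_{gv}|\le z_{gv}/2$ there. In particular, $W_a$ is analytic in the wide coordinates near $\Omega_1$.

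(ii) Displace an integer point of the box by complex numbers of modulus at most $4K$ in its wide coordinates. The resulting point $y$ lies in $\Omega_{1/2}$, and $|W_a(y)|\le(3m)^sP_a$.

(iii) The retained boxes are disjoint, consist of settings, and contain every regular setting.

**Proof** The inequalities in (i) are immediate for wide coordinates. A pivot varies only if its group has a wide coordinate. In that event $c'_g\ge T$, so the pivot's value at the corner is at least $c'_g/(16s)\ge T/(16s)$. It moves by at most $c'_g/(32s)$, which is at most half that value. All gamma functions in $W_a$ thus have arguments with positive real part.

In (ii), both the interval length and $4K$ are at most $z_{gv}/(128s)$ for each wide coordinate, so $y\in\Omega_{1/2}$. Write $y=\xi+\mathrm i\eta$. Counting the pivots, $\sum|\eta_{gv}|\le8Ks$. By (i), every varying coordinate has $\xi_{gv}\ge T/(32s)$. The exponent in Lemma 2 is therefore at most $(8Ks)^2\cdot16s/T=1$. Finally, $e(3\sqrt m)^u\le(3m)^s$.

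For (iii), disjointness holds by construction, and (i) and (ii) show that the integer points of a retained box are nonnegative. Passing from a regular setting to the corner of its box can only increase the pivots, so that box is retained. □

For a retained box with $q$ wide coordinates, let $C\subset\mathbb R^q$ be the union of the unit cubes $y+[0,1]^q$ over its integer points. We regard $W_a$ as a function of the wide coordinates, with the other free coordinates fixed by the box. When $q=0$, an integral means the value at the single point of the box.

**Theorem 1** The expression
$$\sum_af(a)\sum_{\text{retained boxes}}\ \sum_{\mathbf j}\gamma_{\mathbf j}\int_{C+\mathbf j}W_a\tag{3}$$
contains $L^{O(d)}$ integrals. If each is evaluated with relative error at most $2^{-\beta}$, the result differs from $P$ by at most $2^{-b}P$.

**Proof** There are $L^{O(d)}$ choices for each of $a$, the box and $\mathbf j$.

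Fix $a$. There are at most $(2m)^s$ settings. Apply Lemma 3 at every integer point of every retained box, with $B=(3m)^sP_a$ from Lemma 4. The integrals over unit cubes add up to those in Equation 3, and the errors add up to at most
$$4s2^{-K}(6m^2)^sP_a\le2^{-b-2}P_a.$$

Each integral over $C+\mathbf j$ is at most $B$ times the number of integer points in its box. Also $\sum_{\mathbf j}|\gamma_{\mathbf j}|\le2^{Kd}$. Inexact evaluation therefore contributes at most
$$2^{Kd-\beta}(6m^2)^sP_a\le2^{-b-2}P_a.$$

Multiply both errors by $f(a)$ and sum over $a$. By Lemmas 1 and 4(iii), the settings outside the retained boxes contribute at most a further $2^{-b-2}P$. □

### 5.3 Computational Time Complexity

It remains to evaluate the integrals. The next lemma combines three known ideas. Differential equations for integrals of exponentials of polynomials are used by Hayakawa and Takemura [11], who note the difficulty that singular points cause. Deforming from a diagonal polynomial is a device of Dwork, used algorithmically by Lauder [16]. Here it yields an equation with no finite singular points. We sum its series solution by binary splitting [6].

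**Lemma 5** Let $G$ be a real polynomial in $q\ge1$ variables, of total degree at most $\kappa\ge1$, with $|G|\le M$ on $[0,1]^q$ for a given positive integer $M$. Let $\Lambda\ge\max(2,q,\kappa,\log M)$ be an integer. Suppose that the coefficients of $G$ are multiples of $2^{-\Lambda}$ of absolute value at most $2^\Lambda$. Then $\int_{[0,1]^q}e^G$ can be computed with relative error $2^{-\Lambda}$ in time $M\Lambda^{O(q)}$.

**Proof** Let $\delta=2^{-2\Lambda-4}$ and $\omega(x)=\exp(\delta\sum_ix_i^{\kappa+1})$. On the cube, $1\le\omega\le1+2^{-\Lambda-3}$. For a polynomial $p$, define
$$\langle p\rangle(t)=\int_{[0,1]^q}p\,e^{tG}\omega\,dx.$$
It suffices to compute $\langle1\rangle(1)$ with relative error $2^{-\Lambda-3}$.

*The differential equation.* Let $\mu$ be a monomial, and put $p=\mu x_i(1-x_i)$. The integral of $\partial_i(pe^{tG}\omega)$ vanishes, since $p$ is zero at $x_i=0$ and $x_i=1$. Hence
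$$\langle\mu x_i^{\kappa+2}\rangle=\langle\mu x_i^{\kappa+1}\rangle+\frac{\langle\partial_ip\rangle+t\langle p\,\partial_iG\rangle}{\delta(\kappa+1)}.\tag{4}$$
Every monomial on the right has smaller total degree than the monomial on the left.

Call a monomial *basic* if all its exponents are at most $\kappa+1$, and put $\kappa'=q(\kappa+1)+\kappa$. Apply Equation 4 to the nonbasic monomials of degree at most $\kappa'$, in order of increasing degree. This expresses their brackets through those of the basic monomials, with coefficients that are polynomials in $t$ of degree at most $\kappa'$.

The coefficients in one use of Equation 4 have common denominator $(\kappa+1)2^\Lambda$, and their absolute values sum to at most $2^{\Lambda^{O(1)}}$. Substitutions are nested at most $\kappa'$ deep. All resulting coefficients thus have $\Lambda^{O(1)}$ bits over a common denominator, and the whole table takes time $\Lambda^{O(q)}$.

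Let $V(t)$ be the vector of the $(\kappa+2)^q$ basic brackets. Since $\langle\mu\rangle'=\langle\mu G\rangle$, the table gives rational matrices $A_j$ such that $V'=\sum_{j\le\kappa'}t^jA_jV$. The function $V$ is entire. Its Taylor coefficients $V_k$ have entries $\int\mu G^k\omega/k!$ and satisfy
$$(k+1)V_{k+1}=\sum_{j\le\kappa'}A_jV_{k-j},\qquad V_k=0\ \text{ for }k<0.\tag{5}$$

*Truncation.* Let $\nu=6M+\Lambda+6$. The terms of $\langle1\rangle(1)$ with $k\ge\nu$ have total absolute value at most
$$2\sum_{k\ge\nu}(eM/k)^k\le2^{2-\nu}.$$
Since $\langle1\rangle(1)\ge e^{-M}$, omitting them causes relative error at most $2^{-\Lambda-4}$.

*Summation.* By Equation 5, the state consisting of $V_k,\dots,V_{k-\kappa'}$ and the partial sum is advanced by a matrix of dimension $\Lambda^{O(q)}$. Its entries have $\Lambda^{O(1)}$ bits over a common denominator. Multiply the $\nu$ matrices exactly, in a balanced binary tree. A product of $l$ of them has entries of $l\Lambda^{O(1)}$ bits, so each level of the tree takes time $\nu\Lambda^{O(q)}$.

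We obtain the partial sum as a linear form in $V_0$, with rational coefficients of $\nu\Lambda^{O(1)}$ bits. To evaluate it with absolute error $2^{-\Lambda-4}e^{-M}$, we need $V_0$ to $\nu\Lambda^{O(1)}$ bits. Each entry of $V_0$ is a product of $q$ numbers of the form
$$\int_0^1x^le^{\delta x^{\kappa+1}}dx=\sum_{j\ge0}\frac{\delta^j}{j!\,(l+1+j(\kappa+1))}.$$
The ratio of consecutive terms is a rational function of $j$ and is less than $1/2$. The same balanced multiplication therefore evaluates these series to the required accuracy in time $\nu\Lambda^{O(1)}$. □

**Lemma 6** Once the counts are known as functions of $y$, each integral in Equation 3 can be computed with relative error $2^{-\beta}$ in time $mnL^{O(d)}$.

**Proof** The number $W_a(z)$ is a product of $O(mn)$ rationals of $O(L)$ bits, so it can be computed exactly in time $mnL^{O(1)}$. This settles the case $q=0$.

Otherwise, write $W_a(y)=W_a(z)e^{F(y)}$ on $\Omega_1$, where
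$$F(y)=\sum_\ell\pm\big(\ln\Gamma(\ell(y))-\ln\Gamma(\ell(z))\big).$$
Here $\ell$ runs over the arguments of gamma functions in $W_a$ that vary on $\Omega_1$. By Property A, each $\ell$ is a positive constant plus a sum of coordinates, and each coordinate occurs in at most $2n+1$ of them. Lemma 4(i) gives
$$2\le\ell(z)\le m+R,\qquad|\ell(y)-\ell(z)|\le\ell(z)/2,\qquad\sum_\ell|\ell(y)-\ell(z)|\le(2n+1)m/2.$$
By Binet's formula, the function $\psi=\Gamma'/\Gamma$ satisfies $|\psi(w)-\ln w|\le1$ for $\operatorname{Re}w\ge1$. Thus $F$ is analytic near $\Omega_1$, and $|F|\le M$ on $\Omega_1$ for an explicit integer $M=O(mn\log(m+R))$.

For $y\in\Omega_{1/2}$, apply Cauchy's estimate to $t\mapsto F(z+t(y-z))$ on $|t|\le2$. It shows that the Taylor polynomial
$$\sum_{k=1}^\kappa\sum_\ell\pm\frac{\psi^{(k-1)}(\ell(z))}{k!}\big(\ell(y)-\ell(z)\big)^k\tag{6}$$
differs from $F(y)$ by at most $M2^{-\kappa}$. Take $\kappa=\beta+5+\lceil\log M\rceil$.

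By Lemma 4(ii), $C+\mathbf j$ lies in $\Omega_{1/2}$. Substitute into Equation 6 the affine map that carries $[0,1]^q$ onto $C+\mathbf j$. Each $\ell(y)-\ell(z)$ becomes an affine form with integer coefficients of $O(L)$ bits. For rational $x\ge1$, Euler–Maclaurin summation computes $\psi^{(k)}(x)$ within $2^{-t}$ in time polynomial in $k$, $t$ and the length of $x$ [3, 14].

There are at most $(2n+1)s$ forms and $(\kappa+1)^q$ monomials. In time $nL^{O(d)}$ we can therefore expand Equation 6 and round its coefficients to dyadic numbers of $L^{O(1)}$ bits, obtaining a polynomial $G$ with $|G-F|\le2^{-\beta-4}$ on the cube.

Apply Lemma 5 with the bound $M+1$ and a suitable $\Lambda=L^{O(1)}$ that is at least $\beta+2$. Multiply the result by $W_a(z)$ and the volume of $C$. The combined relative error is less than $2^{-\beta}$. □

**Theorem 2** Let $B_S$ be any discrete belief-network structure with Dirichlet priors as in Section 2. Let $D$ have any pattern of hidden variables and missing values, and define $d$ as in Section 4.2. For every integer $b\ge1$, a deterministic algorithm computes a rational number $\hat P$ with
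$$|\hat P-P(D\mid B_S)|\le2^{-b}P(D\mid B_S)$$
in time
$$m\,|B_S|\,\big(d+b+\log(mnR)\big)^{O(d)}.$$
The constant in the exponent is absolute.

**Proof** Sorting finds the groups. Sorting the cases and the $s$ group completions on each family then gives the counts as functions of $y$. Counts that are identically zero are omitted. This takes time $(m+s)|B_S|L^{O(1)}$. Now apply Theorem 1 and Lemma 6. Equation 3 combines $L^{O(d)}$ rationals of $mnL^{O(d)}$ bits each, which can be done exactly within the stated time. □

**Corollary 1** For every fixed $\delta>0$, relative error $\varepsilon\le1/2$ can be attained in time $(2d)^{O(d)}\,m|B_S|\,(mnR/\varepsilon)^\delta$.

**Proof** Take $b=\lceil\log(1/\varepsilon)\rceil$, and use $L^k\le(k/(\delta\ln2))^k2^{\delta L}$ with $k=O(d)$. □

In particular, with $X=mnR/\varepsilon$, the time remains polynomial in $X$ when $d$ grows as fast as $\log X/\log\log X$.

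## 6. Results on Exact Computation

We first remove the number of hidden values from the exponent of the exact method. The proof adapts the convolution of Kohonen and Corander [15] to groups. It keeps track of cardinalities as in fast subset convolution [2].

**Theorem 3** Suppose that the prior is uniform, that one variable $h$ is hidden, and that no other values are missing. Then $P(D\mid B_S)$ can be computed exactly in time
$$m|B_S|+r_h\,nm^2(m/u+1)^u,$$
up to a factor polylogarithmic in this quantity and $r$.

**Proof** For a value $v$ of $h$, put $y^v=(y_{1v},\dots,y_{uv})$. In the family of $h$, the totals $N_{hj}$ are constant, and $\prod_jN_{hjv}!$ depends only on $y^v$. In the family of a child, the factors of Equation 1 whose parent instantiation has $h=v$ also depend only on $y^v$. These functions are the same for every $v$. The summand of Equation 2 is therefore $C_0\prod_v\phi(y^v)$, where $C_0$ is a known constant and $\phi(t)$ includes the factor $1/\prod_gt_g!$.

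Write $c=(c_1,\dots,c_u)$. For $0\le t\le c$, the denominators in $\phi(t)$ are the $t_g!$ and products $r_i(r_i+1)\cdots(r_i+N_{ij}-1)$. Each divides its value at $t=c$. If $Q$ is their product at $t=c$, then $Q\phi(t)$ is an integer of $O(mn\log(mr))$ bits, and it can be computed in nearly that time.

Let $S=\prod_g(c_g+1)\le(m/u+1)^u$, and define
$$I(t)=\sum_gt_g\prod_{g'<g}(c_{g'}+1),\qquad|t|=\sum_gt_g.$$
If a nonnegative integer vector $t$ has $I(t)=S-1$, then carrying in this mixed radix transforms $t$ into $c$. Every carry strictly lowers $|t|$. Thus $I(t)=S-1$ and $|t|=m$ together imply $t=c$.

It follows that $PQ^{r_h}/C_0$ is the coefficient of $X^{S-1}Y^m$ in
$$\Big(\sum_{0\le t\le c}Q\phi(t)X^{I(t)}Y^{|t|}\Big)^{r_h}.$$
Compute this power by repeated squaring modulo $X^S$ and $Y^{m+1}$. There are $S(m+1)$ coefficients, each of $O(r_hmn\log(mr))$ bits. Kronecker substitution and fast integer multiplication give the stated bound. □

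ETH asserts that, for some $\delta>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\delta\nu})$. We use the following standard consequences [4, 9, 13].

- Neither 3-Coloring nor Max-Cut on $\nu$ vertices can be solved in time $2^{o(\nu)}$.
- For no computable $f$ can $k$-Clique on $\nu$ vertices be solved in time $f(k)\nu^{o(k)}$.

**Theorem 4** Assume ETH. Consider networks in which all variables are binary and only one variable $h$ has missing values.

(a) If $h$ is hidden and the prior is uniform, the score cannot be computed exactly in time $(mn)^{o(u)}$.

(b) For no computable $f$ can the score be computed exactly in time $f(u)(mnR)^{o(u)}$. This holds for the uniform prior if $h$ may be recorded in some cases. It also holds for hidden $h$ if integer Dirichlet parameters are allowed.

(c) If $h$ is hidden and the prior is uniform, relative error $1/2$ cannot be attained in time $2^{o(u)}(mn)^{O(1)}$.

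**Proof** *Encoding cliques.* Take a graph on $\{1,\dots,\nu\}$ and an integer $k\ge2$. We use the familiar encoding of vertices by a Sidon set. Put $\sigma(v)=v+(2\nu+1)v^2$ and $c=\sigma(\nu)$. The sum $\sigma(v)+\sigma(v')$ determines $v+v'$ and $v^2+v'^2$, and hence the unordered pair.

A *test* is a pair $(S,\tau)$ with $S\subseteq\{1,\dots,k\}$, of one of two kinds:

- $|S|=1$ and $\tau=\sigma(v)$ for a vertex $v$;
- $|S|=2$ and $\tau=\sigma(v)+\sigma(v')$ for an edge $vv'$.

A vector $y\in\{0,\dots,c\}^k$ passes the test if $\sum_{g\in S}y_g=\tau$. It passes at most $k^*=k+\binom k2$ tests, with equality exactly when it encodes an ordered $k$-clique. Let $Z$ be the number of ordered $k$-cliques.

*The database.* Fix a prime $p>2c+1$, and let $2^l<p<2^{l+1}$. Create $k$ main groups of $c$ cases each. Add padding groups of sizes $1,2,\dots,2^{l-1}$ and $p-2^l$. These sizes total $p-1$, and their subset sums include every integer from $0$ to $p-1$. Let $y_g$ count the cases of group $g$ that have $h=1$.

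Any partition of the groups into *blocks* can be recorded by observed root variables that spell the block number in binary. Give $h$ parents that record the partition into single groups. Its factor in Equation 1 then cancels the binomial coefficients in Equation 2, leaving the constant $\prod_g(c_g+1)^{-1}$.

A *probe* of a set $U$ of groups is an observed child of $h$ that equals 1 in every case. Its other parents record the partition in which $U$ is one block and every other group is a block by itself. By Equation 1, a block of $N$ cases, of which $Y$ have $h=1$, contributes
$$\frac1{(Y+1)(N-Y+1)}.\tag{7}$$

A *batch* consists of $p-1$ probes of the same set. For each test $(S,\tau)$, add a batch for the union of $S$ with padding groups of total size $p-1-\tau$. Let $w$ be one more than the number of tests, and add $w$ batches for the set of all padding groups. The groups we have created are exactly the distinct instantiations of the Markov blanket of $h$.

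*Reduction modulo $p$.* A single group has at most $p-2$ cases, so as a block it puts no factor $p$ into Equation 7. For the block $U$, the two factors in the denominator sum to less than $2p$. The denominator of a probe therefore contains $p$ at most once. When it does, we say that the batch *fires*.

The padding batches fire exactly when $h$ is constant on the padding. If $h=1$ there, the batch of test $(S,\tau)$ has
$$Y+1=p-\tau+\sum_{g\in S}y_g,\qquad N-Y+1\le2c+1<p.$$
It thus fires exactly when the test is passed. The case $h=0$ is symmetric. If $h$ is not constant on the padding, fewer than $w$ batches fire. Hence at most $w+k^*$ batches fire, and equality holds for exactly $2Z$ settings.

Let $C_0$ be the product of $\prod_g(c_g+1)^{-1}$ and the known factors of the root variables. By Fermat's little theorem, the part of each batch's denominator that is prime to $p$ is congruent to 1. Therefore
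$$p^{(p-1)(w+k^*)}P/C_0\equiv2Z\pmod p,\tag{8}$$
where the left side has denominator prime to $p$.

Since $Z\le\nu^k$, its residues modulo the first $k$ primes above $2c+1$ determine it. These primes, and the resulting $m$ and $n$, are $(\nu k)^{O(1)}$. Moreover, $u=k+O(\log\nu k)$.

*Part (a).* Split a 3-Coloring instance with at most $k^2$ vertices into $k$ parts of size at most $k$. Form the graph whose vertices are the proper colorings of the parts, and join compatible colorings of different parts. It has $\nu\le k3^k$ vertices, and it has a $k$-clique exactly when the instance is colorable. Our construction then has $u=\Theta(k)$ and $mn=2^{O(k)}$. Time $(mn)^{o(u)}$ would be $2^{o(k^2)}$, contrary to ETH.

*Part (b).* Record $h=1$ in the padding cases. Now $u=k$, and Equation 8 holds with $Z$ in place of $2Z$, so the bound for $k$-Clique applies. Alternatively, delete these complete cases and add their counts to the Dirichlet parameters. By Equation 1 this divides the score by a known constant. It leaves $h$ hidden, with $u=k$ and $R\le p+1$.

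*Part (c).* Given a Max-Cut instance on $m$ vertices, create one group of one case for each vertex, and give $h$ parents as before. For each edge, add $t=2m+4$ children of $h$ that take different values at its two ends. Their other parents place the two ends in one block and every other case in a block by itself.

The block of the edge contributes $1/4$ if $h$ cuts the edge and $1/6$ otherwise. The other blocks contribute constants. Up to a known factor, the score is thus the sum of $(3/2)^{t\cdot\mathrm{cut}}$ over the $2^m$ assignments to $h$. Since $(3/2)^t>3\cdot2^m$, an estimate with relative error $1/2$ determines the size of a maximum cut. Here $u=m$ and $n=m^{O(1)}$, which proves the claim. □

For binary variables and the uniform prior, $((m+1)!)^{mn}P$ is an integer, so $b=(mn)^{O(1)}$ bits determine $P$. Part (b) therefore excludes, under ETH, any version of Theorem 2 with running time $f(d)(mnb)^{o(d)}$ on these networks. Part (c) shows that the factor $(2d)^{O(d)}$ in Corollary 1 cannot be replaced by $2^{o(d)}$.

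## 7. Extensions and Open Problems

Hidden variables that do not interact can be treated separately. Join two members of $H$ if they occur in a common family. Each affected family meets exactly one connected component, so the score is a known constant times a product of sums, one for each component. Each sum has the form of Equation 2, with groups formed for that component alone, and satisfies Properties A and B. Evaluating each sum to $b+2+\lceil\log n\rceil$ bits shows that Theorem 2 holds with $d$ replaced by its largest value over the components.

Our results are asymptotic. The threshold $T$ and the constant in the exponent of Theorem 2 are large, and we have not implemented the method. On small databases it reduces to enumeration. A practical version would need much sharper constants.

Two questions of complexity remain. First, Theorem 3 removes $r_h$ from the exponent, while Theorem 2 does not. We do not know whether, for one hidden variable and the uniform prior, relative error $\varepsilon$ can be attained in time $f(u)(mnr/\varepsilon)^{O(1)}$. Second, Theorem 4(b) uses either some recorded values of $h$ or a nonuniform prior. When $h$ is entirely hidden, the prior is uniform and all variables are binary, Theorem 4(a) does not exclude an exact algorithm with running time $f(u)(mn)^{O(1)}$ for a rapidly growing $f$.
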